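# Network-wide Traffic Sketches without a Common Clock: A Square-Root Law for Three Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-based detectors test linear relations among traffic flows from very short reports, provided that all monitors number their time intervals alike. We determine, up to a factor $n^{o(1)}$, what it costs to drop this assumption for three flows. Each monitor holds $n$ integer volumes of polynomial size and sends one message, using shared random bits. The Network Operation Center then receives a cyclic lag for each flow and must estimate the Euclidean norm of the aligned sum. We prove that a factor-$A$ estimate requires $\Omega(\sqrt n/\log^{3/2}(An))$ bits from all monitors but one, when volumes may be as large as $An^4$. This holds for arbitrary nonlinear sketches, and also for estimating the threshold of the PCA-based detector. Conversely, if monitors may store their windows, $\varepsilon^{-5}n^{1/2+o(1)}$ bits each give a $(1+\varepsilon)$-estimate of the norm at all lags. For any fixed $k\ge3$, we also show that counting the intervals in which $k$ binary flows are all active, to a small constant fraction of $n$, requires $\Omega(n^{1-1/(k-1)})$ bits from some monitor.

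## 1 INTRODUCTION

Many attacks and faults in a large network leave every single link looking normal. They show up only as a broken relation among several links. For example, two flows merge at a router, and the outgoing volume no longer equals their sum. Operators therefore collect reports from local monitors at a Network Operation Center (NOC), where Principal Component Analysis (PCA) learns such relations and measures how far the traffic departs from them [1].

Raw reports are expensive. In the method of [2], every monitor multiplies its window of $n$ measurements by the same random matrix and sends only the short product. The NOC can add these sketches, so the large normal traffic cancels and a small residual becomes visible.

This cancellation needs the same random number to meet the same time interval at every monitor. In practice clocks disagree, traffic is delayed between observation points, and the relevant delay may become known only after the reports are sent. The NOC would then like to shift the flows against one another using their sketches alone. We ask whether some other polylogarithmic sketch allows this, and show that none does, already for one flow-conservation law among three links.

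### 1.1 Our Contribution

We consider cyclic lags, integer volumes, shared random bits, and one message per monitor.

1. **A lower bound for all sketches (Theorem 2).** Suppose volumes may reach $An^4$. To estimate the residual of three or more flows within a factor $A$, any two monitors must send messages whose lengths have product $\Omega(n/\log^3(An))$. This holds even if the NOC knows all other flows exactly. For two flows, by contrast, a factor $O(n)$ costs only polylogarithmically many bits (Sec. 6).
2. **A consequence for PCA (Corollary 1).** With a volume range 100 times larger, the same bound holds for estimating the PCA detection threshold of three flows.
3. **A matching sketch (Theorem 1).** For three flows of polynomial range and a relation fixed in advance, $\varepsilon^{-5}\sqrt n\,2^{O(\sqrt{\log n})}$ bits per monitor give a $(1+\varepsilon)$-estimate at all lags. This bounds the message length, not the monitor's working memory.
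4. **Many flows (Theorem 3).** For fixed $k\ge3$, counting coordinated activity in $k$ binary flows within $\pm4^{-k}n/2$ needs $\Omega(n^{1-1/(k-1)})$ bits from some monitor. This is tight up to logarithmic factors when the NOC holds one of the flows.

### 1.2 Related Work

Lakhina et al. [1] introduced the subspace method for network traffic. Huang et al. [3] lowered its communication by local filtering, and [2] combined random projections with sliding-window histograms. Sharan et al. [4] analyzed anomaly scores computed from matrix sketches. All of these take the alignment of the flows as given.

Misalignment has been studied for pairs of strings under the Hamming distance. Andoni, Indyk and Krauthgamer [5] obtained a polylogarithmic approximation from sketches of polylogarithmic size. Crouch and McGregor [6] obtained a $(1+\varepsilon)$-approximation from linear sketches of size $\tilde O(\varepsilon^{-2}\sqrt n)$. Andoni et al. [7] and Golan et al. [8] gave smaller sketches for strings with few mismatches. The recent works [9], [10] also compare two sequences. Extending the linear approach directly to three flows costs $\tilde O(n^{2/3})$ (Sec. 3).

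The closest lower bound we know is due to Gavinsky [11]. It is an $\Omega(\sqrt n)$ bound for a two-party problem on the Hamming weight of shifted XORs. A squared Euclidean residual behaves differently, because it is a sum of pairwise terms, and white residual noise can be measured from a few Fourier coefficients. Our proof hides the anomaly in one frequency and uses Fisher information, in the spirit of Blachman's convolution inequality [15].

Our sketch uses Count-Sketch [12] and exponential scaling [13]. It also borrows content-dependent selection of positions from [8] and linear hashing of three-term sums from [14]. The erasure argument in Theorem 3 is modeled on the area theorem of coding theory [16].

Sec. 2 defines the problem. Sec. 3 gives the linear baseline and Sec. 4 the improved sketch. Sec. 5 proves the lower bounds and can be read independently. Sec. 6 discusses the model, and Sec. 7 concludes.

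## 2 PROBLEM DEFINITION

### 2.1 Background

A flow is a vector indexed by $\mathbb Z_n$. We write $(S^\tau x)(i)=x(i+\tau)$ and $\Delta_h=S^h-I$. Cyclic shifts describe periodic traffic seen through an offset clock. After zero padding they also describe ordinary shifts of finite records.

Let $\hat x$ be the unitary Fourier transform. The shift $S^\tau$ multiplies $\hat x(\omega)$ by $\chi_\omega(\tau)=e^{2\pi i\omega\tau/n}$. A *frequency block* is the real subspace, of dimension one or two, belonging to $\pm\omega$. We write $\mathrm{tail}_K(x)$ for the norm of $\hat x$ after its $K$ largest entries are deleted.

Norms are Euclidean unless marked, and $\log$ has base 2. The notation $\tilde O$ hides powers of $\log n$. Throughout, $n$ is sufficiently large.

### 2.2 Residual Definition

Monitor $j$ holds $x_j\in\{-U,\dots,U\}^n$, for $j=1,\dots,k$. For lags $\tau_1,\dots,\tau_k$, the *residual* is

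$$z=S^{\tau_1}x_1+\dots+S^{\tau_k}x_k .$$

Integer coefficients known in advance, such as the signs in a conservation law, are absorbed into the flows.

**Definition 1:** In a *sketching scheme*, monitor $j$ sends $s_j\ge1$ bits that depend only on $x_j$ and on random bits shared by all parties. The NOC receives the messages and the lags. The scheme has *factor $A$* if, for all flows and lags, its output lies in $[\|z\|,A\|z\|]$ with probability at least $2/3$.

### 2.3 Objective of This Research

If the monitors know the lags, random projection achieves factor $1+\varepsilon$ with $O(\varepsilon^{-2})$ numbers per flow. We seek the message length needed when they do not. In Secs. 3 and 4 we assume $U=n^{O(1)}$ and round transmitted reals to $O(\log n)$ bits. We also assume $\varepsilon\ge n^{-1/2}$, since otherwise the stated bounds allow sending the flows in full. A nonzero residual has norm at least 1, so estimates below $1/2$ are replaced by 0.

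## 3 COVERING SKETCH METHOD

### 3.1 Algorithm

Fix $k$. Put each element of $\mathbb Z_n$ into each of $C_1,\dots,C_k$ independently with probability $((k+1)\ln n/n)^{1/k}$. For given lags, the probability that no $t$ has $t+\tau_j\in C_j$ for all $j$ is at most $n^{-k-1}$. Hence there are sets of size $\tilde O(n^{1-1/k})$ for which such a $t$ exists for all lags.

Monitor $j$ sends a common Gaussian projection of $S^ax_j$ for each $a\in C_j$. The NOC adds the appropriate projections and obtains the projection of $S^tz$, which estimates $\|z\|$.

### 3.2 Communication Complexity

Each monitor sends $\tilde O(\varepsilon^{-2}n^{1-1/k})$ bits. If the NOC holds one flow, only $k-1$ sets are needed, and the exponent becomes $1-1/(k-1)$.

The same costs apply to counting within $\pm\varepsilon n$. Monitor $j$ sends its entries on $C_j+o$ for a shared uniform offset $o$. This gives the NOC one uniformly random aligned interval, and $O(\varepsilon^{-2})$ repetitions suffice.

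## 4 ANCHOR SKETCH METHOD

For three flows we now lower the exponent from $2/3$ to $1/2$. Each monitor chooses its reported shifts, called *anchors*, from its own data. When the residual is small, a choice made by two monitors can force the same choice by the third.

### 4.1 Algorithm

Set
$$B=2^{\sqrt{\log n}},\qquad b=\lceil10\sqrt{\log n}\rceil,\qquad d=\lceil\log n\rceil,\qquad \Lambda=B^6 .$$
The steps below are run at each scale $\rho=1,2,4,\dots$, up to the first that exceeds $3U\sqrt n$. At scale $\rho$, all flows are divided by $\rho$.

There are two types of anchors. For each type the monitors run $B^{c+1}$ independent trials, where $c$ is a large constant. Every trial uses a fresh shared $b\times n$ standard Gaussian matrix $G$. To *guess* a parameter means to draw it uniformly using shared bits.

In a trial, each monitor gives every position $t\in\mathbb Z_n$ a label and selects some labels. For each selected label it takes one position carrying that label as an anchor.

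#### 4.1.1 Additive Anchors

Monitor $j$ labels $t$ by $\lfloor GS^tx_j/B\rfloor\in\mathbb Z^b$. Guess $\gamma\in\{-3,\dots,1\}^b$ and a power of two $\mu\in[1,n]$, and put $p=\sqrt{\mu/n}$. Draw shared uniform $\alpha\in(\mathbb R/\mathbb Z)^b$ and $\beta_1,\beta_2\in\mathbb R/\mathbb Z$.

A monitor considers only labels $v$ carried by at least $\mu$ of its positions. With all arithmetic modulo 1:

- monitor $j\in\{1,2\}$ selects $v$ if $\langle\alpha,v\rangle+\beta_j\in[0,p]$;
- monitor 3 selects $v$ if $\langle\alpha,\gamma-v\rangle+\beta_1+\beta_2\in[0,2p]$.

A selection of more than $B^c\sqrt n$ labels is discarded. For this type, set $K=0$.

#### 4.1.2 Proportional Anchors

Using shared bits, keep each frequency block independently with probability $\theta=1/(3000\sqrt n)$. Let $F$ be $\theta^{-1/2}$ times the projection onto the kept blocks.

Guess signs $\xi_j$ and powers of two $\eta_j\in[(nU)^{-2},2]$. Number the monitors so that $\eta_1\ge\eta_2\ge\eta_3$. Draw shared uniform $\zeta_1,\zeta_2,\zeta_3\in[0,1)^b$. Monitor $j$ forms $\xi_jFx_j/\|Fx_j\|$, taken to be 0 if $Fx_j=0$. Calling this vector $e$, it labels $t$ by the string of *digits*

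$$\big\lfloor GS^te/(B^2\eta_\ell)+\zeta_\ell\big\rfloor,\qquad \ell=1,\dots,j. \tag{1}$$

Put $\mu_0=n$ and guess powers of two $n\ge\mu_1\ge\mu_2\ge\mu_3\ge1$. Shared bits switch each string of $\ell$ digits *on* independently with probability $\mu_\ell/\mu_{\ell-1}$. Monitor $j$ selects a label if at least $\mu_j$ of its positions carry it and all its nonempty prefixes are on.

A selection of more than $B^c$ labels is discarded. For this type, set $K=\lceil B\sqrt n\rceil$.

#### 4.1.3 Sketch Computation

For each type, call $h$ a *near-period* of $x_j$ if $\mathrm{tail}_K(\Delta_hx_j)\le\Lambda$. The monitor picks a maximal set $\Gamma_j$ of near-periods whose subset sums are distinct modulo $n$. Then $|\Gamma_j|\le d$. By maximality, every near-period is a *signed sum* of $\Gamma_j$, meaning a combination with coefficients in $\{0,\pm1\}$.

Draw shared independent exponential variables $u_\omega$ of mean 1, and define $(Dv)(\omega)=\hat v(\omega)/\sqrt{u_\omega}$. Put $K'=3dK+\lceil d^6\Lambda^2\varepsilon^{-3}\rceil$.

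We use the following property of Count-Sketch [12]. It is a random linear map with $O(K'\log n)$ rows. With probability at least $1-1/n$, it recovers every entry of a vector within $O(E/\sqrt{K'})$, where $E$ is the norm of the vector without its $K'$ largest entries.

Monitor $j$ sends $\Gamma_j$ and its anchors. It also sends the Count-Sketch of $DS^ax_j$ for each anchor $a$, and of $D\Delta_gx_j$ for each $g\in\Gamma_j$. All monitors use the same linear map. This step is repeated $O(\varepsilon^{-2}\log n)$ times, with fresh $D$ and a fresh map.

#### 4.1.4 Residual Computation

A *match* consists of $t\in\mathbb Z_n$ and anchors $a_1,a_2,a_3$ of one type, such that each $h_j=a_j-t-\tau_j$ is a signed sum of $\Gamma_j$. The NOC finds a match at the smallest scale that has one and applies Lemma 5 below.

### 4.2 Detection Example

This example only explains why there are two types. Suppose two flows are large and independent, and the third cancels their sum. A position passes the first two additive tests with probability $p^2$, and then passes the third automatically if $\gamma$ is right. So $p=n^{-1/2}$ suffices.

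If the first two flows are equal, their additive tests nearly always contradict each other. In that case all three flows are proportional, and the second type applies. Lemma 3 shows that every failure of the first type is of this kind, apart from $O(\sqrt n)$ frequencies.

### 4.3 Communication Complexity

**Theorem 1:** For three flows with $U=n^{O(1)}$ and $0<\varepsilon<1$, there is a scheme of factor $1+\varepsilon$ with messages of $\varepsilon^{-5}\sqrt n\,2^{O(\sqrt{\log n})}$ bits. With probability at least $1-1/n$, it is correct for all lags at once.

The size follows from the construction. The first type has $B^{O(1)}\sqrt n$ anchors and $K'=B^{O(1)}\varepsilon^{-3}$. The second has $B^{O(1)}$ anchors and $K'\le B^{O(1)}\varepsilon^{-3}\sqrt n$. It remains to prove correctness.

### 4.4 Error Bound Analysis

Fix the lags and a scale, and put $y_j=S^{\tau_j}x_j$. The labels of $y_j$ are those of $x_j$ shifted by $\tau_j$, so we may work with the aligned flows $y_j$.

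**Lemma 1:** Fix a subspace of dimension at most two. With probability at least $1-n^{-9}$, all its vectors satisfy $\|v\|/(2B)\le\|Gv\|_\infty\le B\|v\|$.

*Proof:* The upper bound fails with probability at most $be^{-B^2/2}$. A fixed unit vector has $\|Gv\|_\infty<1/B$ with probability at most $B^{-b}\le n^{-10}$. Apply this to a net of the unit circle with mesh $1/(2B^2)$, and extend it to the circle by the upper bound. ∎

Each trial below uses $O(n^2)$ such subspaces, all chosen independently of $G$. We condition on Lemma 1 holding for them.

Call a trial *successful* if there are $t$ and anchors $t_j$ of $y_j$ such that each $t_j-t$ is a near-period of $y_j$. A successful trial produces a match. Let
$$H=\{h:\ \sigma_{\min}([\Delta_hy_1,\ \Delta_hy_2])\le4B^2\}.$$

**Lemma 2:** If $\|z\|\le1$ and $|H|\le\sqrt n$, an additive trial is successful with probability at least $B^{-c}$.

*Proof:* Let $v_j(t)$ be the labels. Since $\|GS^tz\|_\infty\le B$, the sum $\sum_jv_j(t)$ lies in $\{-3,\dots,1\}^b$. The *class* of $t$ is the set of positions with the same three labels.

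By pigeonhole, there are $\gamma$, $\mu$ and a set $T$ of at least $n5^{-b}/(d+1)$ positions with label sum $\gamma$ and class size in $[\mu,2\mu)$. These values are guessed with probability $B^{-O(1)}$. Assume they are.

Let $N$ count the $t\in T$ that pass the tests of monitors 1 and 2. Each such $t$ also passes the test of monitor 3, because $\gamma-v_3(t)=v_1(t)+v_2(t)$. We have $\mathbb EN=|T|p^2=\mu|T|/n$.

For $t,t'\in T$, put $w_j=v_j(t')-v_j(t)$. The probability that both positions pass is:

- $p^4$ if $w_1,w_2$ are linearly independent, since $(\langle\alpha,w_1\rangle,\langle\alpha,w_2\rangle)$ is then uniform;
- at most $p^3$ if one of $w_1,w_2$ is nonzero;
- $p^2$ if both vanish, in which case $t$ and $t'$ share a class.

Suppose $h=t'-t\notin H$, and let $(\lambda_1,\lambda_2)$ be a unit vector. Lemma 1 gives
$$\|GS^t\Delta_h(\lambda_1y_1+\lambda_2y_2)\|_\infty/B>2 .$$
Rounding changes this vector by at most $\sqrt2$ per entry. So $\lambda_1w_1+\lambda_2w_2\ne0$, and $w_1,w_2$ are independent. Therefore
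$$\mathbb EN^2\le n^2p^4+n^{3/2}p^3+2\mu np^2\le4\mu^2,$$
and $\Pr(N>0)\ge(|T|/n)^2/4$.

Ignoring discards, we thus find a common selected position $t$ with probability at least $B^{-c_0}$, for an absolute constant $c_0$. A monitor considers at most $n/\mu$ labels, so it selects at most $2\sqrt n$ in expectation. Discards therefore have probability at most $6B^{-c}$, which is negligible for $c\ge c_0+1$.

Finally, the anchor $t_j$ has the same label as $t$. By Lemma 1, $\|\Delta_{t_j-t}y_j\|\le2B^2\le\Lambda$. ∎

**Lemma 3:** If $|H|>\sqrt n$, there is a real unit vector $(\lambda_1,\lambda_2)$ with $\mathrm{tail}_{300\sqrt n}(\lambda_1y_1+\lambda_2y_2)\le8B^2$.

*Proof:* Let $h$ be uniform in $H$. By Parseval's identity, $\sum_\omega|\mathbb E\chi_\omega(h)|^2=n/|H|<\sqrt n$. Call $\omega$ *exceptional* if $|\mathbb E\chi_\omega(h)|$ or $|\mathbb E\chi_{2\omega}(h)|$ exceeds $1/10$. At most $300\sqrt n$ frequencies are exceptional.

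For any other frequency, $c_\omega=\operatorname{Re}\chi_\omega(h)$ satisfies $\mathbb Ec_\omega\le0.1$ and $\mathbb Ec_\omega^2\le0.55$. Put $W_\omega=|\chi_\omega(h)-1|^2=2-2c_\omega$. By Cauchy–Schwarz, any two non-exceptional frequencies, equal or not, satisfy
$$\mathbb E\,W_\omega W_{\omega'}\ge4(1-0.2-0.55)=1. \tag{2}$$

Let $Q^\omega$ be the real positive semidefinite $2\times2$ matrix of the form $|\lambda_1\hat y_1(\omega)+\lambda_2\hat y_2(\omega)|^2$. Summing over non-exceptional frequencies, put $Q=\sum Q^\omega$ and $Q_h=\sum W_\omega Q^\omega$. Then
$$\det Q_h=\tfrac12\sum_{\omega,\omega'}W_\omega W_{\omega'}\operatorname{tr}(Q^\omega\operatorname{adj}Q^{\omega'}).$$
Every trace here is nonnegative, so (2) gives $\mathbb E\det Q_h\ge\det Q$.

For $h\in H$ we have $\lambda_{\min}(Q_h)\le16B^4$, and always $Q_h\preceq4Q$. Hence $\det Q\le64B^4\lambda_{\max}(Q)$, which gives $\lambda_{\min}(Q)\le64B^4$. Take the corresponding eigenvector. ∎

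**Lemma 4:** If $\|z\|\le1$ and $|H|>\sqrt n$, a proportional trial is successful with probability at least $B^{-c}$.

*Proof:* *The filtered flows are nearly proportional.* With probability at least $0.9$, the filter removes all the frequencies deleted in Lemma 3. Also $\mathbb E\|Fv\|^2=\|v\|^2$ for each fixed $v$. By Markov's inequality, with probability at least $0.7$,
$$\|F(\lambda_1y_1+\lambda_2y_2)\|\le26B^2\quad\text{and}\quad\|Fz\|\le4 .$$
Let $e$ be a top left singular vector of $[Fy_1,Fy_2]$. All three vectors $Fy_j$ then lie within $60B^2$ of the line through $e$.

Choose the signs so that $e_j=\xi_jFy_j/\|Fy_j\|$ has $\langle e_j,e\rangle\ge0$. Let $\eta_j$ be the least power of two that is at least $\min(2,120B^2/\|Fy_j\|)$. Then
$$\|e_j-e\|\le\eta_j,\qquad \eta_j\|Fy_j\|\le240B^2. \tag{3}$$
These parameters are guessed with probability $B^{-O(1)}$.

*The monitors select a common position.* Define three reference digits for each $t$ by applying (1) to $e$. For $\ell\le j$ we have $\|GS^t(e_j-e)\|_\infty\le B\eta_\ell$. So the $\ell$-th digit of monitor $j$ differs from the reference with probability at most $b/B$ over $\zeta_\ell$. With probability $1-o(1)$, at least $n/2$ positions are *consistent*, meaning that no digit differs.

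By pigeonhole, there are powers of two $\mu_1\ge\mu_2\ge\mu_3$ and a set $T$ of at least $n/(2(d+1)^3)$ consistent positions with the following property. For $t\in T$, the number of consistent positions sharing its first $j$ digits lies in $[\mu_j,2\mu_j)$. Assume these values are guessed.

Let $N$ count the $t\in T$ whose three prefixes are on. All monitors select the labels of such a $t$, and $\mathbb EN=|T|\mu_3/n$. Given that $t$ is counted, a position of $T$ sharing exactly its first $j$ digits is counted with probability $\mu_3/\mu_j$. There are at most $2\mu_j$ such positions for $j\ge1$, and at most $n$ for $j=0$. Thus $\mathbb EN^2\le7\mu_3\,\mathbb EN$ and $\Pr(N>0)\ge|T|/(7n)$.

Monitor $j$ selects at most $(n/\mu_j)(\mu_j/n)=1$ label in expectation. Discards are again negligible for large $c$.

*The anchors differ from it by near-periods.* Let $t_j$ be the anchor with the same label as $t$, and let $h=t_j-t$. The last digit and Lemma 1 give $\|\Delta_he_j\|\le2B^3\eta_j$. By (3), $\|F\Delta_hy_j\|\le\Lambda_0:=480B^5$.

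It suffices to show that a fixed $v$ with $\mathrm{tail}_K(v)>\Lambda$ has $\|Fv\|>\Lambda_0$, except with probability $e^{-\Omega(B)}$. A union bound over the $3n$ vectors $\Delta_hy_j$ then finishes the proof.

Cap the squared norm of $v$ in each block at $\kappa=\theta\Lambda_0^2$. Either more than $K/2$ blocks reach the cap, or the remaining blocks have total squared norm above $\Lambda^2$. The capped total over the kept blocks, divided by $\kappa$, is therefore a sum of independent $[0,1]$ variables with mean at least
$$\min(\theta K/2,\ \Lambda^2/\Lambda_0^2)=\Omega(B).$$
By Chernoff's bound it exceeds 1, except with probability $e^{-\Omega(B)}$. In that case $\|Fv\|^2>\kappa/\theta=\Lambda_0^2$. ∎

**Lemma 5:** Given any match, whatever the size of $z$, the NOC can estimate $\|z\|$ within $O(\varepsilon)(\|z\|+1)$ with probability at least $1-n^{-6}$.

*Proof:* Put $w=\sum_jS^{a_j}x_j=S^tz+\sum_jS^{t+\tau_j}\Delta_{h_j}x_j$. Expand each $h_j$ as a signed sum, using
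$$\Delta_{a+g}=\Delta_a+S^a\Delta_g,\qquad \Delta_{a-g}=\Delta_a-S^{a-g}\Delta_g .$$
This gives
$$S^tz=w-\sum_i\pm S^{r_i}v_i, \tag{4}$$
with at most $3d$ terms and with known signs and shifts. Each $v_i$ is $\Delta_gx_j$ for some $g\in\Gamma_j$. It follows that $w$ and all $v_i$ have $\mathrm{tail}_{3dK}$ at most $E=\|z\|+3d\Lambda$.

Consider one repetition. By linearity, the NOC has the Count-Sketch of $Dw$ as well as those of the $Dv_i$. With probability at least $1-1/n$, all $u_\omega\ge n^{-2}$. Moreover $\mathbb E[u_\omega^{-1};\,u_\omega\ge n^{-2}]\le3\ln n$.

Apply Markov's inequality to each of these at most $4d$ vectors. With probability $1-O(\varepsilon)$, every scaled vector has squared norm $O(d^2E^2/\varepsilon)$ outside $3dK$ entries. Count-Sketch then recovers its entries within $O(dE/\sqrt{\varepsilon K'})$.

Shifts multiply entries by known numbers of modulus one. So (4) determines $\|Dz\|_\infty$ within
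$$O(d^2E/\sqrt{\varepsilon K'})=O(\varepsilon)(\|z\|+1).$$

A minimum of independent exponential variables is exponential. Hence $\|Dz\|_\infty$ is distributed as $\|z\|/\sqrt u$, where $u$ is exponential with mean 1. By Hoeffding's inequality, the median of the $O(\varepsilon^{-2}\log n)$ estimates lies between the $(1/2\pm O(\varepsilon))$-quantiles of this law, up to the error above. Multiply it by $\sqrt{\ln2}$. ∎

*Proof of Theorem 1:* By Lemmas 2 and 4, every scale $\rho\ge\|z\|$ has a match, except with probability $e^{-\Omega(B)}$. The scale used by the NOC thus satisfies $\rho\le\max(1,2\|z\|)$. The match does not depend on the randomness of Sec. 4.1.3, so Lemma 5 applies to it.

In the original units, the error is $O(\varepsilon)(\|z\|+\rho)$. This is $O(\varepsilon)\|z\|$ if $z\ne0$, and is below $1/2$ if $z=0$ and $\varepsilon$ is small. Adjust $\varepsilon$ by a constant, rescale the output, and take a union bound over the $n^3$ lags. ∎

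## 5 LOWER BOUND ANALYSIS

### 5.1 Euclidean Residual

The idea is that short messages cannot detect a growth of the noise on most frequencies. We double the noise variance repeatedly, giving up a few frequencies each time, until the noise covers an anomaly of the required size.

Let $X\sim\mathcal N(0,M^2I)$, and let $m(X)$ be a message of $s\ge1$ bits. Let $N\sim\mathcal N(0,\Sigma)$ be independent of $X$, with $\Sigma\succ0$. Write $f_m$ for the density of $X+N$ given the message. The *score* is $\psi=\nabla\ln f_m(X+N)$, and the *Fisher matrix* is $J=\mathbb E\psi\psi^T$.

**Lemma 6:** If $\operatorname{tr}\Sigma\le M^2$, then $\operatorname{tr}(\Sigma J)\le3s$.

*Proof:* Differentiating the Gaussian kernel gives
$$\Sigma^{1/2}\psi=-\mathbb E[\Sigma^{-1/2}N\mid X+N,\,m].$$
A distribution with mean $a$ has relative entropy at least $\|a\|^2/2$ with respect to the standard Gaussian. Therefore, with mutual information in nats,
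$$\operatorname{tr}(\Sigma J)\le2\,\mathrm I(N;X+N,m)\le\ln\det(I+\Sigma/M^2)+2s\ln2\le3s.\quad∎$$

Now let $X,Y$ be independent with law $\mathcal N(0,M^2I)$, and let $m_1(X),m_2(Y)$ have $s_1,s_2$ bits. Let $\tau$ be an independent uniform lag. We use noise covariances $\Sigma$ that are scalar on each frequency block, and hence commute with $S$. Let $\mathcal D(\Sigma)$ be the law of
$$\big(m_1(X),\ m_2(Y),\ \tau,\ X+S^\tau Y+N\big),\qquad N\sim\mathcal N(0,2\Sigma). \tag{5}$$

**Lemma 7:** Let $P$ project onto a sum of frequency blocks. Suppose $\Sigma P=\nu P$ and $\operatorname{tr}\Sigma+2\nu n\le M^2$. For every $\delta>0$, we can remove blocks of total dimension at most $\delta n$ from $P$ so that the remaining projection $P'$ satisfies
$$d_{TV}\big(\mathcal D(\Sigma),\ \mathcal D(\Sigma+\nu P')\big)\le\frac32\sqrt{\frac{s_1s_2}{\delta n}} .$$

*Proof:* Let $J_2$ be the Fisher matrix of $m_2$ at noise $\Sigma$, and put $\bar J=\mathbb E_\tau S^\tau J_2S^{-\tau}$. This matrix is symmetric, positive semidefinite and circulant, so it is scalar on each block. By Lemma 6,
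$$\operatorname{tr}(P\bar J)=\operatorname{tr}(PJ_2)\le3s_2/\nu .$$
Remove the blocks on which $\bar J$ exceeds $\lambda=3s_2/(\nu\delta n)$. Their total dimension is at most $\delta n$, and $P'\bar JP'\preceq\lambda P'$.

Interpolate through the total noise covariances $2\Sigma+uP'$, for $0\le u\le2\nu$. Give the share $\Sigma+uP'$ to $X$ and the share $\Sigma$ to $Y$. Given the messages and $\tau$, the two noisy summands are independent. Let $f_u$ and $g$ be their densities, where $g$ includes the shift.

The density $q_u=f_u*g$ of the sum solves a heat equation, and we place one of its two derivatives on each factor:
$$\partial_uq_u=\frac12\sum_e\partial_e^2(f_u*g)=\frac12\sum_e(\partial_ef_u)*(\partial_eg). \tag{6}$$
Here $e$ runs over an orthonormal basis of the range of $P'$. The differentiation is valid because both densities are Gaussian convolutions.

Let $\psi_1,\psi_2$ be the two scores, and let $J_1=\mathbb E\psi_1\psi_1^T$. Take $L^1$ norms in (6) and average over the messages and $\tau$:
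$$\mathbb E\|\partial_uq_u\|_1\le\tfrac12\,\mathbb E\,|\langle P'\psi_1,S^\tau\psi_2\rangle| .$$
The variables $\psi_1,\psi_2,\tau$ are independent. Using Lemma 6 at noise $\Sigma+uP'\succeq\nu P'$,
$$\mathbb E\langle P'\psi_1,S^\tau\psi_2\rangle^2=\operatorname{tr}(J_1P'\bar JP')\le\lambda\operatorname{tr}(J_1P')\le\frac{9s_1s_2}{\nu^2\delta n}.$$
Integrate over $u\in[0,2\nu]$. Total variation is half the $L^1$ distance, which gives the claim. ∎

**Theorem 2:** Let $k\ge3$, $A\ge2$ and $U\ge An^4$. In every sketching scheme of factor $A$, any two distinct monitors $i,j$ satisfy
$$s_is_j=\Omega\big(n/\log^3(An)\big),$$
even if the NOC is given all other flows in full. In particular, all monitors but at most one send $\Omega(\sqrt n/\log^{3/2}(An))$ bits.

*Proof:* Let the two monitors be 1 and 2, and set all flows after the third to zero. Put $R=10A\sqrt n$ and $M=n^3R$. Take $X,Y,\tau$ as above, and $N\sim\mathcal N(0,2I)$.

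In the *normal* case, let $V=0$. In the *anomalous* case, let $V$ be $R$ times a uniformly random element of the real orthonormal Fourier basis. With $[\cdot]$ denoting rounding to nearest integers, the flows are
$$x_1=[X],\qquad x_2=[Y],\qquad x_3=-[X+S^\tau Y+N+V],$$
and the lags are $(0,\tau,0)$.

With probability $1-o(1)$, all entries have magnitude at most $An^4$ and $\|z+V\|\le4\sqrt n$. So $\|z\|\le4\sqrt n$ in the normal case, and $\|z\|\ge R-4\sqrt n>4A\sqrt n$ in the anomalous case. The scheme therefore distinguishes them.

By averaging, we can fix the shared bits so that the two laws of the NOC's view have total variation distance at least $1/3-o(1)$. The messages are now fixed functions $m_1(X)$ and $m_2(Y)$, defined arbitrarily out of range.

Let $\mathcal D^+(\Sigma)$ be the law (5) with an independent anomalous $V$ added to its last component. The two views are the same function of samples from $\mathcal D(I)$ and $\mathcal D^+(I)$. Hence
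$$d_{TV}(\mathcal D(I),\mathcal D^+(I))\ge1/3-o(1). \tag{7}$$

Put $L=\lceil\log(10^4R^2)\rceil$ and $\Sigma_0=P_0=I$. For $i=0,\dots,L-1$, apply Lemma 7 to $\Sigma_i$ and $P_i$, with $\nu=2^i$ and $\delta=1/(100L)$. Call the resulting projection $P_{i+1}$, and set $\Sigma_{i+1}=\Sigma_i+2^iP_{i+1}$. By induction, $\Sigma_iP_i=2^iP_i$ and $\Sigma_i\preceq2^iI$. The hypotheses of the lemma hold because $3n2^L\le M^2$.

Summing over the steps,
$$d_{TV}(\mathcal D(I),\mathcal D(\Sigma_L))\le\beta:=15L^{3/2}\sqrt{s_1s_2/n}.$$
The same bound holds for $\mathcal D^+$, because adding an independent vector cannot increase total variation.

The range of $P_L$ has dimension at least $0.99n$, so it contains $V$ with probability at least $0.99$. On that range the noise has variance $2^{L+1}\ge10^4R^2$. Translating it by a vector of norm $R$ changes its law by at most $0.01$. Thus $d_{TV}(\mathcal D(\Sigma_L),\mathcal D^+(\Sigma_L))\le0.02$.

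Together with (7), this gives $2\beta+0.02\ge1/3-o(1)$. So $\beta\ge0.1$ and $s_1s_2\ge n/(22500L^3)$. ∎

### 5.2 PCA Threshold

Arrange three aligned, mean-centered flows as the columns of a matrix, and let $\sigma_3$ be its least singular value. With a two-dimensional normal subspace, the $Q$-statistic threshold [17] used in [1], [2] is $\sigma_3/\sqrt{n-1}$ times a constant determined by the confidence level.

**Corollary 1:** For $A\ge2$ and $U\ge100An^4$, estimating this threshold within a factor $A$ requires $s_is_j=\Omega(n/\log^3(An))$ for any two distinct monitors.

*Proof:* Use the distributions of Theorem 2 with $100A$ in place of $A$. In the normal case, the vector $(1,1,1)$ shows that $\sigma_3\le4\sqrt n$.

In the anomalous case, consider the centered vectors $x_1$, $S^\tau x_2$ and $z$. Recall that $X,Y,V$ are independent and that $\|z+V\|\le R/500$. So with probability $1-o(1)$, the three vectors have norms at least $0.9R$ and pairwise cosines at most $0.1$ in magnitude. Their matrix then has least singular value at least $R/2$.

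That matrix is the traffic matrix times a fixed $3\times3$ matrix of norm less than 2. Hence $\sigma_3\ge R/4>4A\sqrt n$. An estimate of the threshold distinguishes the two cases, which is all that the proof of Theorem 2 used. ∎

### 5.3 Coordinated Activity in Many Flows

Let the flows now be binary, with 1 marking a local alarm. Their *coincidence count* is $\sum_t\prod_jx_j(t+\tau_j)$.

**Theorem 3:** Fix $k\ge3$. Suppose a scheme estimates the coincidence count within $\pm4^{-k}n/2$ with probability at least $2/3$. Then, even if the NOC holds $x_k$,
$$s_1s_2\cdots s_{k-1}=\Omega(n^{k-2}).$$

*Proof:* Let $X_1,\dots,X_{k-1}$ be independent uniform binary flows with independent uniform lags, and let $\tau_k=0$. Choose independent uniform subsets $O_j\subseteq\mathbb Z_n$, and put $O=\bigcap_{j<k}(O_j-\tau_j)$.

In the normal case, $x_k$ is uniform. In the anomalous case, it is uniform outside $O$, and for $t\in O$,
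$$x_k(t)=1\oplus\bigoplus_{j<k}\big(1\oplus X_j(t+\tau_j)\big).$$
The count concentrates around $2^{-k}n$ in the first case and around $(2^{-k}+2\cdot4^{-k})n$ in the second. So the scheme distinguishes them, and we may fix its shared bits.

Reveal the sets $O_j$ to the NOC as well. By Pinsker's inequality, the relative entropy $\mathcal K$ of the anomalous view with respect to the normal view is $\Omega(1)$. We now bound $\mathcal K$ from above, in bits.

Let $b_j(i)$ be the conditional mean of $(-1)^{X_j(i)}$, given the message $m_j$ and the bits of $X_j$ on $O_j\setminus\{i\}$. Apply the chain rule to $x_k(t)$ for $t\in O$. At step $t$, condition further on each $X_j$ restricted to $O_j\setminus\{t+\tau_j\}$. These bits determine all earlier values of $x_k$ on $O$, so this can only lower the conditional entropy.

The bits $X_j(t+\tau_j)$ remain independent, so their biases multiply under XOR. A bit of bias $a$ has entropy at least $1-a^2$. By independence across $j$,
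$$\mathcal K\le\sum_t\mathbb E\prod_{j<k}b_j(t+\tau_j)^2=n\prod_{j<k}\mathbb E\,b_j(i)^2, \tag{8}$$
where $i$ is uniform.

Let $I_j(h)$ be the mutual information between $m_j$ and a random bit of $X_j$, given $h$ other random bits. It is nondecreasing in $h$, because the bits are independent. The chain rule in a random order gives $\sum_{h=0}^{n-1}I_j(h)\le s_j$. Hence $I_j(h)\le s_j/(n-h)$.

The size $h=|O_j\setminus\{i\}|$ is binomial with parameters $n-1$ and $1/2$, so $\mathbb E[1/(n-h)]\le2/n$. Pinsker's inequality gives $\mathbb Eb_j(i)^2\le2\ln2\cdot2s_j/n\le3s_j/n$. Substituting in (8) proves the theorem. ∎

Some monitor must therefore send $\Omega(n^{1-1/(k-1)})$ bits. Sec. 3.2 matches this up to logarithmic factors when the NOC holds $x_k$.

## 6 DISCUSSIONS

**Two flows.** Theorem 2 has no analogue for $k=2$. Let $U=n^{O(1)}$. At scale $\rho$, round $x_1$ and $-x_2$ to a grid of width $100\sqrt n\,\rho$ with one shared random offset. If $\|z\|\le\rho$, the aligned rounded strings agree with probability at least $0.99$. If they agree, then $\|z\|\le100n\rho$. Equality at a given rotation can be tested from polylogarithmic sketches [8, Theorem 1.3]. Testing the original strings and every scale gives factor $O(n)$. For three flows of range $An^4$, that same factor costs $\sqrt n$ bits up to logarithms.

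**Unknown lags.** The NOC may prefer to minimize the residual over all lags. Theorem 1 covers this, and so does the proof of Theorem 2. At any lags $(a,a',0)\ne(0,\tau,0)$, the residual is $(S^a-I)X+(S^{a'}-S^\tau)Y$ plus a vector of norm at most $2R$. The first entry of the former is Gaussian with standard deviation at least $M$. It exceeds $3R$ in magnitude, except with probability $O(n^{-3})$. A union bound shows that the minimum is still large in the anomalous case.

**Memory.** A monitor's memory contents can serve as its message. Our lower bounds therefore also apply to the space used by monitors that do not communicate until the lags are announced.

## 7 CONCLUSION AND FUTURE WORK

For three flows of sufficiently large polynomial range, testing a fixed linear relation without a common clock costs $n^{1/2+o(1)}$ bits per monitor. The exponent is the same for factor $1+\varepsilon$, with $\varepsilon$ fixed, and for any fixed polynomial factor. Polylogarithmic sketches with a relative-error guarantee on the PCA threshold thus depend on the flows being aligned before they are sketched.

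We have not determined the Euclidean exponent for $k\ge4$. Our bounds place it between $1/2$ and $1-1/k$, and Theorem 3 suggests $1-1/(k-1)$. It also remains open whether the size in Theorem 1 can be reached in one pass with comparable memory, or when the coefficients of the relation are unknown to the monitors.
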